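# Minimax Size Distortion of Value at Risk and Expected Shortfall Encompassing Tests without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitriadis and Schnaitmann found in simulations that their encompassing tests for the Expected Shortfall (ES) keep their level better than the test for the Value at Risk (VaR). We determine how accurate any such test can be. The criterion is the largest absolute difference between null rejection probability and nominal level, over time series with bounded non-degenerate forecasts, a linear conditional quantile, bounded Lipschitz conditional densities bounded below at that quantile, and more than four bounded conditional moments. No mixing condition is imposed. Among tests with nontrivial power against a root-$n$ Gaussian volatility alternative, the smallest distortion has exact order $1/(\sqrt n\log n)$ for the VaR, and $1/(n\log n)$ for the auxiliary and strict ES hypotheses. Randomized tests attain both rates and, for stationary mixing data, lose arbitrarily little local power relative to the Wald tests. The ES rate is unattainable with only four moments.

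## 1 Introduction

Since the Basel III Accords made the ES the regulatory measure of market risk, banks and supervisors have needed to compare ES forecasts. Dimitriadis and Schnaitmann (2021), henceforth DS, use the joint loss functions of Fissler and Ziegel (2016) to test whether one ES forecast encompasses another. Their *auxiliary* test uses VaR forecasts to estimate a nuisance quantile equation, and their *strict* test uses ES forecasts only. They obtain $\chi^2$ limits, without a rate.

Their simulations contain a surprise. The ES lies further in the tail than the VaR, yet its tests are better sized than the VaR test of Giacomini and Komunjer (2005). In their GARCH design with $n=5000$ and nominal level 10%, the strict ES test rejects in 10.05% of the samples and the VaR test in 15.35%. DS attribute this to the density estimate in the VaR statistic. That leaves open whether another VaR test could close the gap, and how far the ES tests can be improved.

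We answer both questions for size accuracy that is uniform over the dynamics. For conditional densities of Hölder smoothness $\gamma\ge1$, more than $3+\gamma$ conditional moments and the other conditions of Assumption 2.1, the optimal distortions among tests with nontrivial local power are of order
$$
\rho_n^{\rm VaR}=\sqrt n\,(n\log n)^{-(1+\gamma)/2},\qquad \rho_n^{\rm ES}=(n\log n)^{-(1+\gamma)/2}. \tag{1.1}
$$
The case $\gamma=1$ has the smoothness and moment orders assumed by DS. Under this criterion the ES has an advantage of exact order $\sqrt n$, which no choice of density estimator, bootstrap or critical value removes.

Two features of the criterion matter. Under-rejection counts as distortion. Also, the least favourable laws depend on the whole past, so the lower bounds say nothing about classes with a fixed mixing rate.

Minimax coverage error goes back to Hall and Jing (1995), and Calonico et al. (2022) study it for Wald-type intervals in nonparametric regression. For quantiles of independent data with smooth densities, Hall and Sheather (1988), Horowitz (1998) and Goldman and Kaplan (2017) bound the error of particular procedures. The ES tests of Bayer and Dimitriadis (2022) and Dimitriadis et al. (2020) rest on first-order asymptotics. The betting tests of Wang et al. (2022) and Wang and Yu (2026) bound the rejection probability from above only. We know of no earlier minimax rate for the size distortion of time series encompassing tests.

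We borrow several ideas. That small adaptive perturbations can bias any decision is familiar from Santha and Vazirani (1986), and distant probability mass is the device of Bahadur and Savage (1956). The resolution $(n\log n)^{-1/2}$ occurs in nonsmooth functional estimation (Lepski et al., 1999). Replicating a Gaussian test by betting follows Shafer and Vovk (2001). Our elimination of the nuisance parameter is a martingale analogue of Weierstrass division.

Section 2 states the results and constructs the tests, and Section 3 concludes. Appendix A contains the proofs and Appendix B the technical lemmas.

## 2 Theory

The returns $Y_1,\dots,Y_n$ are adapted to a filtration $(\mathcal F_t)$. The VaR forecasts $q_{1,t},q_{2,t}$ and ES forecasts $e_{1,t},e_{2,t}$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the return $Y_t$ has density $f_t$, $\alpha$-quantile $Q_t$ and
$$\mathrm{ES}_t=Q_t-\alpha^{-1}\mathbb E_{t-1}(Q_t-Y_t)_+ .$$
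We fix $\alpha\in(0,1/2)$ and a nominal level $\tau\in(0,1)$. A test is a $[0,1]$-valued function of the returns and forecasts.

### 2.1 The Encompassing Hypotheses

As in the simulations of DS, the link functions are linear and their intercepts are free. We consider two cases.

- **VaR case.** The null is $Q_t=q_t(\theta):=q_{1,t}+\theta$ for some $\theta\in\mathbb R$. Put $W_t=1$ and $X_t=(1,q_{1,t},q_{2,t})^\top$.
- **ES case.** The null is $\mathrm{ES}_t=e_{1,t}+\mu$ and $Q_t=q_t(\theta):=W_t^\top\theta$ for some $\mu\in\mathbb R$ and $\theta\in\mathbb R^3$. Put $X_t=(1,e_{1,t},e_{2,t})^\top$. The auxiliary hypothesis has $W_t=(1,q_{1,t},q_{2,t})^\top$ and the strict one has $W_t=X_t$.

The quantile equation is thus correctly specified throughout.

**Assumption 2.1.** For constants $\gamma\ge1$, $\nu>2$ and $M\ge1$:

(a) $|X_t|,|W_t|,|\theta|,|\mu|\le M$.

(b) The derivatives of $f_t$ of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $M$, and the last is Hölder with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $M$. Moreover, $f_t(Q_t)\ge1/M$.

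(c) $\mathbb E_{t-1}|Y_t|^\nu\le M$.

(d) With probability at least $1-Mn^{-2-\gamma}$, the average of $W_tW_t^\top$ over every time interval of length at least $\sqrt n$ has smallest eigenvalue at least $1/M$.

**Definition 2.2 (Size Distortion).** Let $\mathcal P_n$ consist of all processes that satisfy the null and Assumption 2.1. The size distortion of a test $\phi$ is
$$D_n(\phi)=\sup_{P\in\mathcal P_n}|\mathbb E_P\phi-\tau| .$$

We write $\rho_n$ for the rate in (1.1) that belongs to the case at hand.

### 2.2 A Lower Bound for All Tests

The constant test $\tau$ has no distortion, so some power must be required. We require it at a single alternative, modelled on the first simulation design of DS.

Under the *benchmark* $P^0$, the conditional law of $Y_t$ is $\mathcal N(0,\sigma_{1,t}^2)$, and $(q_{i,t},e_{i,t})$ are the VaR and ES of $\mathcal N(0,\sigma_{i,t}^2)$. The predictable process $(\sigma_{1,t},\sigma_{2,t})$ is stationary and geometrically strongly mixing. It takes values in a compact subset of $(0,\infty)^2$ and is not concentrated on a line.

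The law *with conditional densities $(p_t)$* is the law with likelihood ratio $\prod_t (p_t/f_t^0)(Y_t)$ with respect to $P^0$, where $f_t^0$ is the benchmark density. The alternative $P_{n,v}$ has conditional laws
$$\mathcal N\big(0,\{(1-\pi)\sigma_{1,t}+\pi\sigma_{2,t}\}^2\big),\qquad \pi=v/\sqrt n .$$

**Theorem 2.3 (Lower Bound).** Fix a benchmark and let $M$ be sufficiently large. For all $v,\Delta>0$ there is $c>0$ such that, for all large $n$, every test with $\mathbb E_{P_{n,v}}\phi\ge\tau+\Delta$ satisfies
$$D_n(\phi)\ge c\rho_n .$$

The proof shows that an accurate test must be insensitive to adaptive movements of the quantile. In the VaR case this conflicts directly with power. In the ES case the conflict arises one order later, because a perturbation that preserves the ES at one quantile changes it at a neighbouring quantile.

**Proposition 2.4 (Heavy Tails).** In the ES case of Theorem 2.3, suppose also that the volatility path is $\mathcal F_0$-measurable. Then $D_n(\phi)\ge c\min(n^{1-\nu/2},\rho_n^{\rm VaR})$.

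Thus $\rho_n^{\rm ES}$ is unattainable for $\nu\le3+\gamma$, and the ES has no advantage over the VaR for $\nu\le2+\gamma$.

### 2.3 Tests Attaining the Bound

To compare power with the Wald tests, put

- in the VaR case, $\xi_t=\alpha-\mathbf 1\{Y_t\le Q_t\}$, $d_t=f_t(Q_t)$ and $\omega_t=1$;
- in the ES case, $\xi_t=Q_t-\alpha^{-1}(Q_t-Y_t)_+-\mathrm{ES}_t$, $d_t=1$ and $\omega_t=\mathrm{ES}_t^{-2}$.

Let $\varsigma_t^2=\mathbb E_{t-1}\xi_t^2$. A process that lies in $\mathcal P_n$ for all large $n$ is *regular* if $(X_t,d_t,\varsigma_t)$ is stationary with summable strong mixing coefficients, $\mathbb E X_tX_t^\top\succeq I/M$ and, in the ES case, $\mathrm{ES}_t\le-1/M$. For such a process let
$$\Lambda=\mathbb E[\omega_td_tX_tX_t^\top],\qquad a_t=\Omega^{-1/2}[\Lambda^{-1}\omega_tX_t]_{2,3},$$
where the brackets select the two slope coordinates and $\Omega$ is the covariance matrix of $[\Lambda^{-1}\omega_tX_t]_{2,3}\,\xi_t$. Since $\varsigma_t$ is bounded below by (b), $|a_t|\le C_a$ for a constant depending only on $M$ and $\alpha$. Define
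$$\phi_n^W=\mathbf 1\Big\{\big|n^{-1/2}\textstyle\sum_ta_t\xi_t\big|^2>\chi^2_{2,1-\tau}\Big\}.$$
This is the first-order form of the Wald test based on quantile regression, respectively on the M-estimator of DS.

**Theorem 2.5 (Upper Bound).** In the ES case assume $\nu>3+\gamma$. For every $\varepsilon>0$ there are tests $\phi_n$ and a constant $C$ such that

(i) $D_n(\phi_n)\le C\rho_n$ for all large $n$;

(ii) $\limsup_n\mathbb E|\phi_n-\phi_n^W|\le\varepsilon$ for every regular process.

For the strict hypothesis, $\phi_n$ uses no VaR forecasts.

**Corollary 2.6.** Under the conditions of Theorems 2.3 and 2.5, the limiting power $\Pi(v)$ of $\phi_n^W$ at $P_{n,v}$ exceeds $\tau$. For $0<\Delta<\Pi(v)-\tau$,
$$\inf\{D_n(\phi):\mathbb E_{P_{n,v}}\phi\ge\tau+\Delta\}\asymp\rho_n .$$

We now construct $\phi_n$. A bettor starts with capital $\tau$ and replicates the Wald test. Her wealth depends on the quantile parameter used to settle the bets, and has mean almost $\tau$ at the true $\theta$. Later observations remove this dependence.

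Fix a small $\delta>0$ and a large $A$, and put
$$N=\lfloor\delta n\rfloor,\quad c_0=\frac1{4M^5},\quad J=\Big\lceil\frac{3+\gamma}{c_0}\log n\Big\rceil,\quad r=A\sqrt{\frac{\log n}{n}},\quad h=\frac{100Mr}{\log n}.$$
Split the sample, in temporal order, into three pilot blocks of length $N$, a betting block of length $m$, a closing block of length $N$, and $J$ correction blocks of lengths $N_j=\lfloor\delta n(j^{-2}+J^{-1})\rfloor$. Then $m\ge(1-7\delta)n$.

**Step 1: Pilots.** Let $\hat\theta$ be a quantile regression estimate from the first block, projected onto $\{|\theta|\le M\}$. Let $K$ be an even real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $K_1,K_2$ be its first two integrals from $-\infty$. With $q=q_t(\hat\theta+x)$, define
$$\psi_t(x)=W_t\{K_1((q-Y_t)/h)-\alpha\}.$$
In the VaR case put $g_t=-\psi_t$. In the ES case choose $\iota<1/2$ with $\iota(\nu-1)>1+\gamma/2$ and put
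$$g_t(x)=q-\alpha^{-1}\{hK_2((q-Y_t)/h)-(-n^\iota-Y_t)_+\}-e_{1,t}-\hat\mu ,$$
so that $\nabla g_t=-\psi_t/\alpha$. Here $\hat\mu$ is the value that centres $g_t(0)$ on the second block, projected onto $[-M,M]$.

On the third block, estimate $\Lambda$ and $\Omega$ by sample averages with $g_t(0)$ in place of $\xi_t$. Replace $d_t$ by $\psi_t'(0)$ in the VaR case, and $\omega_t$ by $\max(|e_{1,t}+\hat\mu|,1/M)^{-2}$ in the ES case. This gives $\hat a_t$, which we set to zero if it is undefined or $|\hat a_t|>C_a+1$.

The functions $g_t$ are entire. We identify a series $F(x)=\sum_k\langle F^{[k]},x^{\otimes k}\rangle$ with its coefficient tensors, which need not be symmetric. Using Euclidean norms, put
$$u(F)=|F^{[1]}|,\qquad w(F)=\sum_{k\ge2}|F^{[k]}|r^{k-2}.$$

**Step 2: Betting.** Let $\mathsf Z\sim\mathcal N(0,I_2)$. Choose $\eta>0$ and a smooth $\varphi:\mathbb R^2\to[3\eta,1-3\eta]$ with bounded derivatives such that
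$$\mathbb E\varphi(\mathsf Z)=\tau,\qquad \mathbb E\big|\varphi(\mathsf Z)-\mathbf 1\{|\mathsf Z|^2>\chi^2_{2,1-\tau}\}\big|\le\varepsilon/2.$$
Put $\Phi(s,z)=\mathbb E\varphi(z+\sqrt{1-s}\,\mathsf Z)$. Numbering the betting block by $t=1,\dots,m$, let
$$S_t=m^{-1/2}\sum_{i\le t}\hat a_ig_i(0),\qquad H_t=m^{-1/2}\,\nabla_z\Phi\big(\tfrac{t-1}m,S_{t-1}\big)^\top\hat a_t .$$
The running wealth is the series $F=\tau+\sum H_tg_t$. Let $U=n^{0.4}$ in the VaR case, and let $U$ be a large constant in the ES case. Set all remaining stakes of this block to zero as soon as
$$F(0)\notin[2\eta,1-2\eta],\quad\text{or}\quad u(F)>U,\quad\text{or}\quad w(F)>U\sqrt n, \tag{2.1}$$
or, in the ES case, $|\sum H_t|>n^{0.4}$.

On the closing block, stake zero in the VaR case. In the ES case, use the constant stake that makes the sum of all stakes zero. Call the final wealth $F_0$.

**Step 3: Correction.** Define the vector $F^\flat(x)$ by
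$$\langle F^\flat(x),y\rangle=\sum_{k\ge1}\langle F^{[k]},x^{\otimes(k-1)}\otimes y\rangle,$$
so that $F(x)=F(0)+\langle F^\flat(x),x\rangle$. Let $\bar\psi_j$ be the average of $\psi_t$ over correction block $j$, and write
$$R_j(x)=x-M^{-3}\bar\psi_j(x)=\sum_{l\ge0}R_{j,l}\,x^{\otimes l}.$$
Call the block *good* if, in operator norm, $\|R_{j,1}\|\le1-3c_0$ and $\sum_{l\ge2}\|R_{j,l}\|r^l\le n^{-0.15}r$. For a good block put $F_j=\langle F_{j-1}^\flat,R_j\rangle$, with coefficients
$$F_j^{[k]}=\sum_{l=0}^k(\mathrm{Id}\otimes R_{j,l})^\top F_{j-1}^{[k-l+1]}. \tag{2.2}$$
Otherwise put $F_j=0$. The test $\phi_n$ is the projection onto $[0,1]$ of
$$T=\sum_{j=0}^JF_j(0).$$

## 3 Conclusion

Under Assumption 2.1 with Lipschitz densities and more than four moments, the size distortion of ES encompassing tests with local power can be reduced to order $1/(n\log n)$ and no further. For the VaR, the limit is larger by a factor $\sqrt n$. This gives a minimax counterpart to the simulation finding of DS. Our tests are randomized and their constants are large, so we make no claim about their performance at customary sample sizes. Misspecified quantile equations and multi-step forecasts are not covered.

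## A Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, on the test or on the law in $\mathcal P_n$. *With overwhelming probability* means with probability $1-O(n^{-k})$ for every $k$.

### Proof of Theorem 2.3

We express densities in the coordinate $z=y-q_{1,t}$ and put $Z_t=Y_t-q_{1,t}$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. A *field* is a predictable sequence $\Gamma=(\Gamma_t)$ of smooth functions whose supports and derivatives of each order are bounded by nonrandom constants independent of $n$ and $t$. Constants may depend on these bounds. We may assume $D_n:=D_n(\phi)\le\Delta/4$.

**A null family.** Let $I_t(z)=\int(z-y)_+f_t^0(y)\,dy$ and $\bar I_t(z)=I_t(z)-I_t(0)-\alpha z$. The function $\bar I_t$ is entire and has a double zero at $0$. For scalar $\theta$ define
$$f_t^\theta=f_t^0-\partial_z^2\big\{\chi(z)[\bar I_t(\theta)+\bar I_t'(\theta)(z-\theta)]\big\}.$$
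For small real $\theta$ this is a density whose first two integrals at $\theta$ equal $\alpha$ and $I_t(0)+\alpha\theta$. Hence $Q_t=q_{1,t}+\theta$ and $\mathrm{ES}_t=e_{1,t}$. All our null hypotheses hold, because $q_{1,t}$ is proportional to $e_{1,t}$. Moreover,
$$\dot f_t^\theta:=\partial_\theta f_t^\theta=-f_t^0(\theta)\{(z-\theta)\chi\}''. \tag{A.1}$$

If complex predictable functions $p_t$ satisfy $\int p_t=1$ and $\int|p_t-f_t^0|^2/f_t^0\le b/n$, successive conditioning gives
$$\mathbb E^0\Big|\prod_t(p_t/f_t^0)(Z_t)\Big|^2\le(1+b/n)^n\le e^b. \tag{A.2}$$
The same holds with $f^\theta$, for small real $\theta$, as the base law.

For predictable $g=(g_t)$ with $\int g_t=0$ and supports in a fixed compact set, put
$$\mathcal L_\theta[g]=\sum_t\mathbb E^0\Big[\phi\,\frac{g_t}{f_t^0}(Z_t)\prod_{i\ne t}\frac{f_i^\theta}{f_i^0}(Z_i)\Big].$$
This is the derivative at $\lambda=0$ of the rejection probability under $f^\theta+\lambda g$. It is linear in $g$ and entire in $\theta$. Cauchy's estimate on the circle $|\lambda|\sup|g|=n^{-1/2}$ and (A.2) give
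$$|\mathcal L_\theta[g]|\le C\sqrt n\,\sup|g|\;e^{C_0n|\theta|^2},\qquad\theta\in\mathbb C,\ |\theta|\le1, \tag{A.3}$$
where $C_0$ depends only on the benchmark.

**Power implies sensitivity.** We claim that some field satisfies
$$\mathcal L_0[\Gamma'']\ge\Delta\sqrt n/4. \tag{A.4}$$
The derivative of the alternative's density in $\pi$ at zero is $\sigma_{1,t}(\sigma_{2,t}-\sigma_{1,t})(f_t^0)''$. Put
$$\Gamma_t^*=v\sigma_{1,t}(\sigma_{2,t}-\sigma_{1,t})f_t^0(z)\chi(z/B),$$
and let $\tilde P$ have conditional densities $f_t^0+n^{-1/2}(\Gamma_t^*)''$. By differentiability in quadratic mean, the squared Hellinger distances between the conditional laws of $\tilde P$ and $P_{n,v}$ are at most $(\epsilon_B+o(1))/n$. This holds uniformly in the past, and $\epsilon_B\to0$ as $B\to\infty$. Uniform lower bounds on conditional affinities multiply. So for a large fixed $B$ the total variation distance is at most $\Delta/4$, and $\tilde{\mathbb E}\phi-\mathbb E^0\phi\ge\Delta/2$.

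Let $\ell_t=((\Gamma_t^*)''/f_t^0)(Z_t)$ and $L_t=\prod_{i\le t}(1+\ell_i/\sqrt n)$. Since $L_n-1=n^{-1/2}\sum_tL_{t-1}\ell_t$,
$$\mathbb E^0\Big[\phi\sum_tL_{t-1}\ell_t\Big]\ge\Delta\sqrt n/2 .$$
The $\ell_t$ are bounded martingale differences, so $\mathbb E^0L_t^4\le C$. Replacing $L_{t-1}$ by $\min(L_{t-1},B_1)$ therefore changes the sum by at most $C\sqrt n/B_1$ in $L^2$. For large $B_1$, the field $\Gamma_t=\min(L_{t-1},B_1)\Gamma_t^*$ satisfies (A.4).

**Accuracy implies insensitivity.** In this proof let $h=c_1(n\log n)^{-1/2}$ with $c_1$ small, and put $\beta_n=D_n/h^{1+\gamma}+1/n$. We claim that, for every field and all real $|\theta|\le n^{-1/2}$,
$$|\mathcal L_\theta[\Gamma']|\le C\beta_n\ \ \text{(VaR)},\qquad|\mathcal L_\theta[\{(z-\theta)\Gamma\}'']|\le C\beta_n\ \ \text{(ES)}. \tag{A.5}$$
Define
$$g^{\pm}=\big\{\Gamma\,[\cos(z/h)\chi(n^{0.4}z)\mp1]\big\}'\quad\text{(VaR)},$$
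$$g^{\pm}=\big\{\Gamma\,[h\sin(z/h)\chi(n^{0.4}z)\mp(z-\theta)]\big\}''\quad\text{(ES)}.$$
Consider $|\theta|\le\sqrt{3\log n/n}$ with $\cos(\theta/h)=\pm1$, and choose the sign of $g^\pm$ accordingly. The square bracket vanishes at $z=\theta$, and in the ES case so does its derivative. Perturbing $f^\theta$ in the direction $g^\pm$ therefore preserves the null.

Put $g=c_2h^{1+\gamma}g^\pm$. For small $c_2$ its $\gamma$-Hölder norm is at most one. Also $\sup|g|\to0$, and
$$\int g_t^2/f_t^\theta\le C(h^{2\gamma}n^{-0.4}+h^{2+2\gamma})\le Cn^{-1.4}.$$
Thus, for $|\lambda|\le1$, the functions $f_t^\theta+\lambda g_t$ are densities satisfying Assumption 2.1(a)–(c).

We check (d). For a bounded, geometrically strongly mixing sequence, an average of $k$ terms deviates from its mean by a fixed amount with probability at most $\exp\{-ck/(\log k\log\log k)\}$ (Merlevède et al., 2009). So the event in (d) has overwhelming probability under $P^0$. By (A.2) the likelihood ratio has second moment at most $n^C$, and the Cauchy–Schwarz inequality gives (d) for the perturbed law.

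Lemma B.1 now yields $|\mathcal L_\theta[g^\pm]|\le C\beta_n$ at these values of $\theta$. For each sign they form an arithmetic progression with step of order $h$. By (A.3), Lemma B.2 applies to $\mathcal L_\theta[g^\pm]$ as a function of $\sqrt n\,\theta$, provided $c_1$ is small. Both bounds therefore extend to all $|\theta|\le n^{-1/2}$. Subtracting the two functions proves (A.5).

**The VaR case.** Apply (A.5) to the derivative of the field in (A.4). This gives $\beta_n\ge c\sqrt n$, and hence $D_n\ge c\rho_n^{\rm VaR}$.

**The ES case.** For the field in (A.4), put $g^\theta=\{(z-\theta)\Gamma\}''$ and
$$A_t^\theta=\sum_{i\le t}(\dot f_i^\theta/f_i^\theta)(Z_i),\qquad N_t^\theta=\sum_{i\le t}(g_i^\theta/f_i^\theta)(Z_i).$$
Set $\Gamma_t$ to zero after the first time at which $|A_t^0|+|N_t^0|>B_2\sqrt n$. By Doob's inequality this time occurs with probability at most $C/B_2^2$, so $\mathcal L_0[\Gamma'']$ changes by at most $C\sqrt n/B_2$. Fix $B_2$ so large that $\mathcal L_0[\Gamma'']\ge\Delta\sqrt n/8$ remains true. From now on, use the stopped field in $g^\theta$ and $N^\theta$.

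The summands above and their $\theta$-derivatives are bounded. Hence, for $0\le\theta\le n^{-1/2}$, we have $|N_t^\theta|\le C\sqrt n$ for all $t$, and $|A_{t-1}^\theta|\le C\sqrt n$ whenever $\Gamma_t\ne0$. It follows that
$$\Gamma_t^\theta=n^{-1/2}\{A_{t-1}^\theta\Gamma_t-N_{t-1}^\theta f_t^0(\theta)\chi\}$$
is a field, with bounds independent of $\theta$.

Differentiate $G(\theta)=\mathcal L_\theta[g^\theta]$, and split the resulting double sum according to which time index is larger. Using (A.1),
$$
\begin{aligned}
G'(\theta)&=-\mathcal L_\theta[\Gamma'']+\mathcal L_\theta\big[(A_{t-1}^\theta g_t^\theta+N_{t-1}^\theta\dot f_t^\theta)_t\big]\\
&=-\mathcal L_\theta[\Gamma'']+\sqrt n\,\mathcal L_\theta\big[\{(z-\theta)\Gamma^\theta\}''\big].
\end{aligned}
$$
By (A.5), $|G|\le C\beta_n$, and the last term is at most $C\sqrt n\,\beta_n$ in absolute value. By (A.3) and Cauchy's estimate, $|\partial_\theta\mathcal L_\theta[\Gamma'']|\le Cn$. So $\mathcal L_\theta[\Gamma'']\ge\Delta\sqrt n/16$ on $[0,c_3/\sqrt n]$ for a small $c_3$. Integrating $G'$ over this interval gives $c_3\Delta/16\le C\beta_n$, and hence $D_n\ge c\rho_n^{\rm ES}$. ∎

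### Proof of Proposition 2.4

We keep the preceding notation. If $\beta_n\ge c'\sqrt n$ for a small constant $c'$, we are done. Otherwise write the field in (A.4) as $\Gamma_t(0)\chi+z\Gamma_t^1$, where $\Gamma^1$ is a field, and apply (A.5) to the second term. For $b_t$ equal to either the positive or the negative part of $\Gamma_t(0)$, we obtain $|\mathcal L_0[b\chi'']|\ge\Delta\sqrt n/16$.

Let $y_n=B\sqrt n$. Choose a smooth $\Xi$ that equals $0$ to the left of $-y_n-1$, equals $z+y_n$ on $[-y_n+1,-2]$, and equals $y_n$ on $[-1,\infty)$. We can take $\Xi''$ to be a translate of a fixed symmetric probability density, centred at $-y_n$, plus a fixed function supported in $[-2,-1]$.

Put $g_t=b_t(\Xi/y_n-\chi)''$. The function $\Xi/y_n-\chi$ vanishes near zero, so $g$ preserves the VaR and the ES. For $0\le\lambda\le\lambda_n:=cy_n^{1-\nu}$, the law with densities $f^0+\lambda g$ lies in $\mathcal P_n$. Indeed, the $\nu$th moment increases by at most one, and the law of the forecasts does not change.

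Its rejection probability $p(\lambda)$ satisfies $|p'(0)|\ge\Delta\sqrt n/16-Cn/y_n\ge c\sqrt n$ for large $B$. For complex $|\lambda|\le n^{-1/2}$,
$$\int|f_t^0+\lambda g_t|\le(1+C|\lambda|^2)^{1/2}+C|\lambda|/y_n\le1+C/n .$$
Hence $|p|\le C$ on this disc, and $|p''|\le Cn$ on $[0,\lambda_n]$. As $\lambda_n=o(n^{-1/2})$,
$$2D_n\ge|p(\lambda_n)-p(0)|\ge cn^{1-\nu/2}.\qquad∎$$

### Proof of Theorem 2.5

Put $x_0=\theta-\hat\theta$, and note that $h\asymp(n\log n)^{-1/2}$.

**The wealth at the true parameter.** The stakes are predictable with $|H_t|\le C/\sqrt n$, and they sum to zero in the ES case. Lemma B.3(i) gives
$$|\mathbb EF_0(x_0)-\tau|\le C\rho_n,\qquad|F_0(x_0)|\le Cn. \tag{A.6}$$

With $B$ from Lemma B.4 and $A\ge B$, let $\mathcal G$ be the event
$$|x_0|\le B\sqrt{\log n/n},\quad F_0(0)\in[\eta,1-\eta],\quad u(F_0)\le2U,\quad w(F_0)\le2U\sqrt n .$$
By Lemma B.3(i) and (iii), one bet changes $F(0)$ by $o(1)$, $u(F)$ by $o(U)$ and $w(F)$ by $o(U\sqrt n)$. This bounds the overshoot in (2.1).

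In the ES case the closing stake is $O(n^{-0.6})$. On $|x_0|\le r$, Lemmas B.3 and B.4 and (B.1) show that, with overwhelming probability, the averages of $g_t(0)$ and $\psi_t(0)$ over the closing block are $O(n^{-0.45})$, and $w(\sum g_t)\le Cn$ for the sum over this block. The block therefore changes $F(0)$ and $u(F)$ by $O(n^{-0.05})$, and $w(F)$ by $O(n^{0.4})$. Thus, in both cases,
$$P(\mathcal G^c)\le Cn^{-2-\gamma}. \tag{A.7}$$

On the event in (d), the average of $f_t(Q_t)W_tW_t^\top$ over a correction block has eigenvalues in $[M^{-2},M^3]$. Since $N_j\ge cn/\log n$, Lemma B.3(iv) gives
$$P(\mathcal G\cap\{\text{some block is not good}\})\le Cn^{-2-\gamma}. \tag{A.8}$$

**Contraction.** Fix $s=20(2+\gamma)$. Condition on the past at the end of the closing block, and work on $\mathcal G$. By (B.1) and Lemma B.3(ii), the $L^s$ norm of $R_{j,0}$, given the past at the start of block $j$, is at most
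$$b_j=C(|x_0|+N_j^{-1/2}),$$
where $C$ does not depend on $A$. We have $N_j^{-1/2}\le C\min(j,\sqrt{\log n})/\sqrt n$. Choose $A$ so large that $b_j\le c_0r$ for all $j$.

By (2.2),
$$
\begin{aligned}
|F_j(0)|&\le|R_{j,0}|\,u(F_{j-1}),\\
u(F_j)&\le\|R_{j,1}\|\,u(F_{j-1})+|R_{j,0}|\,w(F_{j-1}),\\
w(F_j)&\le w(F_{j-1})\sum_{l\ge0}\|R_{j,l}\|r^{l-1}+u(F_{j-1})\sum_{l\ge2}\|R_{j,l}\|r^{l-2}.
\end{aligned}
$$
Let $u_j,w_j$ be the conditional $L^s$ norms of $u(F_j),w(F_j)$. As $F_j=0$ unless block $j$ is good,
$$u_j\le(1-3c_0)u_{j-1}+b_jw_{j-1},\qquad w_j\le(1-2c_0+n^{-0.15})w_{j-1}+n^{-0.15}u_{j-1}/r .$$
Thus $w_j+n^{-0.1}u_j/r$ shrinks by a factor at most $1-c_0$ in each step, and
$$w_j+n^{-0.1}u_j/r\le4U\sqrt n\,(1-c_0)^j. \tag{A.9}$$
Insert (A.9) and $b_j\le C(|x_0|+j/\sqrt n)$ into the recursion for $u_j$, and sum over $j$. Since $|F^\flat(x_0)|\le u(F)+|x_0|w(F)$, we obtain
$$\sum_ju_j+\sum_j\|F_j^\flat(x_0)\|_s\le CU(1+\sqrt n|x_0|). \tag{A.10}$$
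In particular,
$$\|T-F_0(0)\|_s\le r\sum_ju_j\le Cn^{-0.1}\log n. \tag{A.11}$$

**Proof of (i).** Use $x_0=R_j(x_0)+M^{-3}\bar\psi_j(x_0)$ in $F_{j-1}(x_0)=F_{j-1}(0)+\langle F_{j-1}^\flat(x_0),x_0\rangle$ and telescope:
$$F_0(x_0)-T=\sum_{j=1}^J\big\langle F_{j-1}^\flat(x_0),\,M^{-3}\bar\psi_j(x_0)+\mathbf 1_{\{j\text{ not good}\}}R_j(x_0)\big\rangle+F_J(x_0)-F_J(0).$$
We take expectations on $\mathcal G$.

- The vector $F_{j-1}^\flat(x_0)$ is measurable at the start of block $j$, and $\bar\psi_j(x_0)$ has conditional mean $O(h^{1+\gamma})$. By (A.10) and Lemma B.4, these terms contribute $O(Uh^{1+\gamma})$.
- Since $|R_j(x_0)|\le C$, the blocks that are not good contribute $O(U\sqrt{\log n}\,n^{-1-\gamma/2})$, by (A.8), (A.10) and the Cauchy–Schwarz inequality.
- The last difference contributes $O(Un^{-3-\gamma})$, by (A.9).

Hence $|\mathbb E[(F_0(x_0)-T)\mathbf 1_{\mathcal G}]|\le CUh^{1+\gamma}\le C\rho_n$.

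On $\mathcal G$ we have $|\phi_n-T|\le\eta^{1-s}|T-F_0(0)|^s$, whose mean is $O(n^{-2-\gamma})$ by (A.11). By (A.6) and (A.7), $\mathbb E[|\phi_n-F_0(x_0)|\mathbf 1_{\mathcal G^c}]\le Cn^{-1-\gamma}$. Together with the first part of (A.6), this proves (i).

**Proof of (ii).** Fix a regular process. We work on the event $|x_0|\le r$, $|\hat\mu-\mu|\le n^{-0.45}$, whose probability tends to one. There,
$$\mathbb E_{t-1}(g_t(0)-\xi_t)^2\le Cn^{-0.4}.$$
Indeed, the left side is $O(r+h)$ in the VaR case and $O(r^2+n^{-0.9}+n^{-\iota(\nu-2)})$ in the ES case. Bounded functions of $(X_t,d_t,\varsigma_t)$ have summable autocovariances, and the $\xi_t^2-\varsigma_t^2$ are martingale differences with bounded variance. Together with Lemma B.3(iv), this gives $\max_t|\hat a_t-a_t|=O_P(n^{-0.2})$.

Consider the betting block without stopping. If $\Theta$ is bounded and Lipschitz, and $\zeta_t$ is a bounded centred function of $(X_t,d_t,\varsigma_t)$, then
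$$\max_{i\le m}\Big|\sum_{t\le i}\Theta\big(\tfrac{t-1}m,S_{t-1}\big)\zeta_t\Big|=O_P(n^{3/4}). \tag{A.12}$$
To see this, freeze $\Theta$ on intervals of length $\lceil\sqrt n\rceil$. Within an interval its argument moves by $O(n^{-1/4})$ in mean, and the sum of the $\zeta_t$ is $O(n^{1/4})$ in mean. An incomplete last interval contributes $O(\sqrt n)$.

Because $X_t$ contains the constant, $\mathbb E[a_td_t]=0$. By (A.12), $\max_i|\sum_{t\le i}H_td_t|=O_P(n^{0.3})$. Likewise $\sum\hat a_td_t=O_P(n^{0.8})$, so the drift of $S_m$ is $o_P(1)$ by Lemma B.3(ii). Therefore
$$S_m=m^{-1/2}\sum_{t\le m}a_t\xi_t+o_P(1).$$

Taylor's formula and the heat equation $\partial_s\Phi=-\frac12\operatorname{tr}\nabla_z^2\Phi$ give, uniformly in $i$,
$$\Phi(i/m,S_i)-\tau-\sum_{t\le i}H_tg_t(0)=\frac1{2m}\sum_{t\le i}\big\langle\nabla_z^2\Phi(\tfrac{t-1}m,S_{t-1}),\,\hat a_t\hat a_t^\top g_t(0)^2-I\big\rangle+o_P(1).$$
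Replacing $\hat a_t\hat a_t^\top g_t(0)^2$ by $a_ta_t^\top\xi_t^2$, and then by $a_ta_t^\top\varsigma_t^2$, costs $o_P(1)$. The last matrix has mean $I$, so the right side is $o_P(1)$ by (A.12). Since $\Phi\in[3\eta,1-3\eta]$, the first condition in (2.1) is met with vanishing probability.

For the other two conditions we use Lemma B.3(iv). In the VaR case, $\max u(F)=O_P(n^{0.3})$ and $\max w(F)=O_P(n^{0.8})$. In the ES case, $\max w(F)\le C\sqrt n$ with probability tending to one. Moreover, $F^{[1]}$ is then an $L^2$-bounded martingale plus a drift of size $O(1+\sqrt n|x_0|)$, so $\max u(F)$ has bounded mean on our event. For a large constant $U$ in the ES case, the upper limit of the stopping probability is thus at most $\varepsilon/4$ in both cases.

If betting is not stopped, (A.11) and the bound for the closing block give $\phi_n=\varphi(S_m)+o_P(1)$. The normalized sums of $a_t\xi_t$ over the betting block and over the whole sample differ by $O(\sqrt\delta)$ in $L^2$. The latter converges in law to $\mathsf Z$ by the martingale central limit theorem. Therefore
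$$\limsup_n\mathbb E|\phi_n-\phi_n^W|\le3\varepsilon/4+C_\varphi\sqrt\delta .$$
Choosing $\varphi$, $\delta$, $A$ and $U$ in this order proves (ii). ∎

### Proof of Corollary 2.6

The benchmark is regular for large $M$. The score in $\pi$ is $(\sigma_{2,t}/\sigma_{1,t}-1)(Y_t^2/\sigma_{1,t}^2-1)$. Its conditional covariance with $\xi_t$ equals $d_tX_t^\top(0,-1,1)^\top$ in both cases. By Le Cam's third lemma, $n^{-1/2}\sum a_t\xi_t$ converges under $P_{n,v}$ to $\mathcal N(v\Omega^{-1/2}(-1,1)^\top,I_2)$. Hence $\Pi(v)>\tau$.

By (A.2) the likelihood ratio is bounded in $L^2$. The tests of Theorem 2.5 thus have power at least $\Pi(v)-C\sqrt\varepsilon-o(1)$. Take $\varepsilon$ small and combine Theorems 2.3 and 2.5. ∎

## B Technical Proofs

We use Bernstein's inequality $|p'(x)|\le k(b^2-x^2)^{-1/2}\max_{[-b,b]}|p|$ for polynomials of degree $k$. We also use the following consequence of Pinelis (1994, Theorem 4.1). If Hilbert space valued martingale differences $V_t$ satisfy $|V_t|\le b$ and $\mathbb E_{t-1}|V_t|^2\le\sigma^2$, then for $s\ge2$
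$$\Big\|\max_{i\le k}\Big|\sum_{t\le i}V_t\Big|\Big\|_s\le C_s(\sigma\sqrt k+b). \tag{B.1}$$

**Lemma B.1.** In the proof of Theorem 2.3, suppose that $\int g_t^2/f_t^\theta\le Cn^{-1.4}$, and that $f^\theta+\lambda g$ defines a law in $\mathcal P_n$ for all $\lambda\in[-1,1]$. Then $|\mathcal L_\theta[g]|\le C(D_n+n^{-2-\gamma})$.

*Proof.* The rejection probability minus $\tau$ is a polynomial in $\lambda$. It is bounded by $D_n$ on $[-1,1]$ and, by (A.2), by $C$ on the complex disc of radius $n^{0.2}$. Its Taylor polynomial of the fixed degree $\lceil5(2+\gamma)\rceil$ therefore approximates it within $Cn^{-2-\gamma}$ on $[-1,1]$. Apply Bernstein's inequality at zero. ∎

**Lemma B.2.** For every $C_0>0$ there are $c,C>0$ with the following property for large $n$. Let $G$ be entire, with $|G(x)|\le n^2e^{C_0|x|^2}$ for complex $|x|\le\sqrt n$, and let $b=\sqrt{3\log n}$. Suppose that $|G|\le\beta$ at all points in $[-b,b]$ of a two-sided arithmetic progression with step at most $c/\sqrt{\log n}$. Then $|G|\le C(\beta+1/n)$ on $[-1,1]$.

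*Proof.* Put $\tilde G(x)=G(x)e^{-(C_0+1)x^2}$ and $\mathfrak m=\max_{[-2b,2b]}|\tilde G|$. For real $b\le|x|\le2b$ we have $|\tilde G|\le1/n$. On the disc of radius $4b$, $|\tilde G|\le n^C$. So a Taylor polynomial $p$ of degree $k\le C\log n$ approximates $\tilde G$ within $1/n$ on $[-2b,2b]$.

Bernstein's inequality gives $|p'|\le k(\mathfrak m+1/n)/b$ on $[-b,b]$. Comparing each point with the nearest grid point in $[-b,b]$ yields, for small $c$,
$$\mathfrak m\le\beta+2/n+(\mathfrak m+1/n)/2 .$$
Thus $\mathfrak m\le2\beta+5/n$, and $|G|\le e^{C_0+1}\mathfrak m$ on $[-1,1]$. ∎

**Lemma B.3.** In the construction of Section 2.3, write $\psi_t(x)=\sum_{k\ge0}\kappa_{t,k}(W_t^\top x)^kW_t$. The following hold for times after the second pilot block.

(i) $|\mathbb E_{t-1}\psi_t(x_0)|\le Ch^{1+\gamma}$. In the ES case, $|\mathbb E_{t-1}g_t(x_0)-(\mu-\hat\mu)|\le Cn^{-1/2}h^{1+\gamma}$. For real $|x|\le2M$ we have $|\psi_t(x)|\le C$ and, in the ES case, $|g_t(x)|\le C\min(n^\iota,1+|Y_t|)$.

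(ii) $|\mathbb E_{t-1}\psi_t(0)|\le C(|x_0|+h^2)$, with $C$ independent of $A$. If $|x_0|\le r$, then $\mathbb E_{t-1}g_t(0)$ equals $d_tx_0+O(r^2)$ in the VaR case and $\mu-\hat\mu+O(r^2)$ in the ES case.

(iii) $|\kappa_{t,k}|\le Ch^{-k}/k!$, so that $\sum_k|\kappa_{t,k}|(Mr)^k\le Cn^{0.01}$. In the ES case, $g_t^{[k]}=-(\alpha k)^{-1}\kappa_{t,k-1}W_t^{\otimes k}$ for $k\ge1$.

(iv) Let $|b_t|\le1$ be predictable. On $|x_0|\le r$, with overwhelming probability, all partial sums satisfy
$$\Big|\sum_tb_t(\kappa_{t,1}-f_t(Q_t))W_t^{\otimes2}\Big|\le n^{0.8},\qquad\sum_{k\ge2}r^k\Big|\sum_tb_t\kappa_{t,k}W_t^{\otimes(k+1)}\Big|\le n^{0.3}.$$

*Proof.* The conditional means of $K_1((q-Y_t)/h)$ and $hK_2((q-Y_t)/h)$ are the convolutions of $h^{-1}K(\cdot/h)$ with the first and second integrals of $f_t$. The kernel integrates to one and all its higher moments vanish. The smoothing errors are therefore $O(h^{1+\gamma})$ and $O(h^{2+\gamma})$. The truncation term has mean $O(n^{-\iota(\nu-1)})$, and $K_2(y)-y_+$ is bounded. This proves (i). Part (ii) follows from the Lipschitz continuity of $f_t$.

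Because of the Fourier support of $K$, the $L^\infty$, $L^2$ and $L^1$ norms of its derivatives are bounded uniformly in the order. This follows from Fourier inversion, Plancherel's identity and Bernstein's inequality $\|K^{(k)}\|_1\le\|K\|_1$, respectively. As $Mr/h=0.01\log n$, we obtain (iii). We also obtain
$$\mathbb E_{t-1}\kappa_{t,k}^2\le Ch^{1-2k}/k!^2\quad(k\ge1),\qquad|\mathbb E_{t-1}\kappa_{t,k}|\le Ch^{2-k}/k!\quad(k\ge2),$$
where the second bound uses $|f_t'|\le M$. Finally, $\mathbb E_{t-1}\kappa_{t,1}=f_t(Q_t)+O(r)$ if $|x_0|\le r$.

By (B.1), the maxima over time of the two quantities in (iv) have $L^s$ norms at most $C_s(nr+\sqrt{n/h})\le C_sn^{0.76}$ and $C_sn^{0.01}(nh^2+\sqrt{nh})\le C_sn^{0.26}$. Markov's inequality with arbitrary $s$ proves (iv). ∎

**Lemma B.4.** There is a constant $B$, independent of $A$, such that
$$P\big(|x_0|>B\sqrt{\log n/n}\big)\le Cn^{-2-\gamma},\qquad\mathbb E\big[|x_0|\mathbf 1_{\{|x_0|\le r\}}\big]\le C/\sqrt n .$$
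In the ES case, on $|x_0|\le r$, we have $|\hat\mu-\mu|\le n^{-0.45}$ with overwhelming probability.

*Proof.* Let $L(x)$ be the average check loss on the first block at $\theta+x$, minus its value at $\theta$. It is convex. On the event in (d), its compensator lies between $c|x|^2$ and $C|x|^2$ for $|x|\le y_0$, where $y_0>0$ is a constant. Its martingale increments are $O(|x|/N)$.

Fix a small $\epsilon$, a finite $\epsilon$-net $\mathcal V$ of the unit sphere, and $0<y\le y_0$. By Azuma's inequality, on the event in (d) and outside an event of probability $Ce^{-cny^2}$,
$$L(yp/2)\ge cy^2\quad(p\in\mathcal V),\qquad L(yp')\le C\epsilon^2y^2\quad(p'\in\{\pm\epsilon\}^{\dim\theta}),$$
where the constants in this display do not depend on $\epsilon$. By convexity, the second bound extends to the whole cube.

Suppose a minimizer has norm greater than $y$. Then $L(yp_0)\le0$ for some unit vector $p_0$. For $p\in\mathcal V$ within $\epsilon$ of $p_0$, convexity gives
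$$L(yp/2)\le\tfrac12L(yp_0)+\tfrac12L(y(p-p_0))\le C\epsilon^2y^2,$$
a contradiction for small $\epsilon$. Projection does not increase the error, so
$$P(|x_0|>y)\le Ce^{-cny^2}+Mn^{-2-\gamma}.$$
This gives the first two assertions.

Before projection, $\hat\mu$ is an average of terms bounded by $Cn^\iota$, with bounded conditional variances. By the calculation in Lemma B.3(ii), their conditional means are $\mu+O(r^2)$. The last assertion follows from (B.1) and Markov's inequality. ∎
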